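\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sign}{\operatorname{sign}}

\title{Agreement Consistency in Social Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two rankings of disjoint families of coalitions lead to the same verdict on a pair of individuals, one expects that verdict to survive however the rankings are merged. We call this property \emph{agreement consistency}. It is weaker than consistency, and it is satisfied by plurality, anti-plurality and the intersection initial segment as well as by lex-cel. We give an explicit list of 103 social ranking solutions that are agreement consistent, neutral, weakly coalitionally anonymous and transitive. We prove that, with $n\geq 8$ individuals, every solution satisfying these four axioms coincides with exactly one member of the list on all rankings of at most $2^{n-5}$ coalitions. The bound is best possible up to a constant factor, and no bound is needed for finite rankings over a countably infinite population. Fifteen members of the list are consistent, and the other 88 already violate concatenation consistency.
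\end{abstract}

\section{Introduction}

Researchers and players are often assessed through the teams in which they take part. A \emph{social ranking solution} (SRS) makes such an assessment formal: it turns a ranking of coalitions into a ranking of individuals. The information about coalitions frequently comes from separate sources, which then have to be merged. Merging can produce an ordinal version of Simpson's paradox.

Consider two researchers $x$ and $y$. One committee ranks the work of $\{x\}$ above that of $\{y\}$. Another ranks the work of $\{x,y\}$ above that of $\{x,z\}$. The sign lex-cel solution of Suzuki, Aleandri and Moretti \cite{SAM} prefers the individual who appears in the best class containing only one of the two. It therefore prefers $x$ to $y$ on each committee's data. Yet it prefers $y$ to $x$ on the merged ranking
\begin{equation}\label{eq:paradox}
\{\{x\},\{x,y\}\}\succ\{\{y\}\}\succ\{\{x,z\}\},
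\end{equation}
which respects the judgments of both committees.

The \emph{consistency} axiom of Suzuki and Horita \cite{SH} excludes this outcome. It also requires that a strict verdict merged with a tie remain strict, and this further requirement excludes several familiar solutions. Indeed, it is observed in \cite{SAM} that plurality, anti-plurality and the intersection initial segment (IIS) all violate consistency, but that under concatenation they do so only when the two sources give different verdicts. This suggests a question. \emph{Which solutions preserve a common verdict under every way of merging?} We call such solutions \emph{agreement consistent}.

We answer the question for solutions that are neutral, weakly coalitionally anonymous and transitive. With $n\geq8$ individuals, each of them coincides with one of 103 explicit solutions on all rankings of at most $2^{n-5}$ coalitions (Theorem \ref{thm:main}). The list is built from eight ways of reading a ranking from the top, their eight counterparts from the bottom, and three scores that ignore the order of coalitions. Lex-cel, plurality, sign plurality and IIS are four of the eight. The only criterion that can be followed by a different tie-breaker from among these is the total number of appearances. We assume neither monotonicity nor any independence of the best or worst coalitions.

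The size restriction cannot be dropped (Proposition \ref{prop:size}). It disappears if the solution is required to extend to five more individuals, or if the population is countably infinite (Corollary \ref{cor:exact}). We also determine which members of the list satisfy each of the consistency axioms of \cite{SAM} (Proposition \ref{prop:venn}).

Section \ref{sec:srs} describes the model and the solutions. Sections \ref{sec:con} and \ref{sec:ax} introduce the axioms. Section \ref{sec:main} contains the main results, and Section \ref{sec:end} concludes.

\subsection*{Related literature}

The social ranking problem is studied in \cite{MO}, lex-cel in \cite{BLM}, and IIS in \cite{IIS}. Lex-cel, plurality and IIS are compared through independence axioms in \cite{Ind}. On variable domains, lex-cel and its dual are characterized in \cite{SH} by consistency, neutrality, weak coalitional anonymity and complete dominance. That result needs neither transitivity nor a size restriction. The characterizations of sign lex-cel, plurality and lex-cel in \cite{SAM}, and of a Borda solution in \cite{SMR}, weaken consistency by restricting the admissible merges. We keep all merges and restrict the premise instead. The strict half of our axiom appears under the name \emph{quasi-consistency} in \cite{S26}, which studies profiles of coalitional rankings over a countably infinite population. To our knowledge, the solutions satisfying our axiom have not been classified before.

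In voting theory, consistency leads to scoring rules and their lexicographic compositions \cite{Smith,Young}. The idea of requiring it only when the separate outcomes agree is Saari's weak consistency \cite{Saari}. Simpson-type paradoxes for rank-based statistical procedures are studied in \cite{HS,Barg}. Our proof treats an individual as the set of coalitions containing that individual, and so it belongs to the theory of ranking sets of objects \cite{BBP}. The alternative between a sum and a lexicographic rule in its last step is reminiscent of \cite{DG}. We do not use any result of these papers in the proofs.

\section{Social ranking solutions}\label{sec:srs}

Let $X$ be a set of $n\geq3$ individuals, finite unless stated otherwise, and let $\mathfrak{X}$ be the set of its nonempty subsets, called \emph{coalitions}. A \emph{coalitional ranking} is a weak order $\succsim$ on a nonempty family $\mathcal{D}(\succsim)\subseteq\mathfrak{X}$. Its \emph{size} is $|\mathcal{D}(\succsim)|$. We list its equivalence classes as $\Sigma_1\succ\cdots\succ\Sigma_l$.

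\begin{definition}
An SRS $R$ assigns to each coalitional ranking $\succsim$ a reflexive and complete relation $R_\succsim$ on $X$, with asymmetric part $P_\succsim$ and symmetric part $I_\succsim$. The \emph{verdict} on $(x,y)$ is $1$, $0$ or $-1$ according as $xP_\succsim y$, $xI_\succsim y$ or $yP_\succsim x$.
\end{definition}

Put $s_k=|\Sigma_k|$ and $x_k=|\{S\in\Sigma_k:x\in S\}|$, with $x_{l+1}=0$. Let $\kappa(x)$ be the least $k$ with $x_k>0$, or $l+1$ if there is none. Let $e(x)$ be the largest $k\in\{0,\dots,l\}$ such that $x_j=s_j$ for all $j\leq k$.

A \emph{score} is a number or a vector computed from $(s_1,\dots,s_l)$ and $(x_1,\dots,x_l)$. It defines the SRS that ranks individuals by decreasing score, with vectors compared lexicographically. We identify scores that always induce the same comparisons.

\begin{definition}
The eight \emph{top scores} are those of Table \ref{tab}. The eight \emph{bottom scores} are obtained by applying them to the reversed ranking $\Sigma_l\succ\cdots\succ\Sigma_1$. Together, these sixteen are the \emph{end scores}. The three \emph{global scores} are the \emph{total} $T(x)=\sum_kx_k$, \emph{presence} $\sign T(x)$, and \emph{omnipresence} $\mathbf{1}[T(x)=\sum_ks_k]$.
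\end{definition}

\begin{table}[ht]
\centering
\caption{The top scores. The last column is explained in Section \ref{sec:proof}.}\label{tab}
\begin{tabular}{lll}
\toprule
Name & Score & Blockers\\
\midrule
Lex-cel & $(x_1,\dots,x_l)$ & none\\
Plurality & $x_1$ & $c_1,d_1$\\
Sign plurality & $\sign x_1$ & $c_1,d_1,c_2$\\
Best class & $-\kappa(x)$ & $c_1,c_2$\\
Counted best class & $(-\kappa(x),x_{\kappa(x)})$ & $c_1$\\
Top unanimity & $\mathbf{1}[x_1=s_1]$ & $c_1,d_1,d_2$\\
IIS & $e(x)$ & $d_1,d_2$\\
Counted IIS & $(e(x),x_{e(x)+1})$ & $d_1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}
The family $\F$ consists of the SRSs defined by
\begin{enumerate}
\item the constant score $0$;
\item the 38 scores $\pm\varphi$, where $\varphi$ is an end score or a global score;
\item the 64 scores $(\pm T,\pm\varphi)$, where $\varphi$ is an end score and the two signs are chosen independently.
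\end{enumerate}
\end{definition}

Thus $\F$ is a list of $1+38+64=103$ scores. Anti-plurality is the negative of reversed plurality, and dual lex-cel is the negative of reversed lex-cel.

The family is closed under three operations: \emph{negation} of the score, \emph{reversal} of the ranking, and \emph{complementation}, which replaces $\varphi(x_1,\dots,x_l)$ by $-\varphi(s_1-x_1,\dots,s_l-x_l)$. Complementation fixes lex-cel, plurality and $T$. It exchanges presence with omnipresence, and rows 3, 4, 5 of Table \ref{tab} with rows 6, 7, 8 respectively.

\begin{example}
Let $X=\{x,y,z\}$ and consider
\[
\{\{x,y,z\}\}\succ\{\{x,y\},\{x,z\},\{y\}\}\succ\{\{x\}\}.
\]
The count vectors of $x,y,z$ are $(1,2,1)$, $(1,2,0)$, $(1,1,0)$. Lex-cel ranks $x$ above $y$ above $z$. Counted IIS ties $x$ with $y$ and puts $z$ last. The other six top scores tie all three.
\end{example}

\section{Consistency}\label{sec:con}

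Let $\succsim_1$ and $\succsim_2$ have disjoint domains. A \emph{sum} of them is a weak order on the union of the domains that restricts to each of them. Three sums are singled out in \cite{SAM}. The \emph{concatenation} puts all of $\succsim_1$ above all of $\succsim_2$. The \emph{top-aligned} sum merges the $k$-th best classes for each $k$, and the \emph{bottom-aligned} sum merges the $k$-th worst classes.

\begin{definition}
For a sum $\succsim$ of $\succsim_1$ and $\succsim_2$ and for $x,y\in X$, consider the conditions
\begin{itemize}
\item[(II)] if $xI_{\succsim_1}y$ and $xI_{\succsim_2}y$, then $xI_\succsim y$;
\item[(PP)] if $xP_{\succsim_1}y$ and $xP_{\succsim_2}y$, then $xP_\succsim y$;
\item[(PI)] if $xP_{\succsim_i}y$ for one $i$ and $xI_{\succsim_j}y$ for the other index $j$, then $xP_\succsim y$.
\end{itemize}
An SRS satisfies \emph{agreement consistency} (ACON) if (II) and (PP) hold for all sums and all $x,y$. It satisfies \emph{consistency} (CON) if all three conditions do. Requiring all three only for concatenations, top-aligned sums or bottom-aligned sums defines CCON, TCON and BCON, respectively.
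\end{definition}

\begin{proposition}\label{prop:acon}
Every member of $\F$ satisfies ACON.
\end{proposition}

\begin{proof}
Index the counts of both summands by the classes of the sum, inserting zeros where necessary. Then the counts $x_k$ add, and so do the counts $s_k-x_k$. This gives ACON for the constant score, $T$, presence and lex-cel.

The top class of a sum is the top class of one summand, or the union of the two top classes. This gives ACON for plurality and sign plurality.

Best class compares $x$ and $y$ as sign plurality does after we delete all coalitions containing neither of them. Counted best class is related to plurality in the same way. In both cases the verdict is a tie if nothing remains. Deletion commutes with taking sums, so these two scores satisfy ACON.

Negation, reversal and complementation preserve these arguments. It remains to treat $(\pm T,\psi)$ with $\psi$ satisfying ACON. Under the premise of (II) or (PP), the first coordinate of $x$ is at least that of $y$ in both summands. If one of these inequalities is strict, it is strict in the sum. Otherwise the first coordinates tie everywhere, and we apply ACON for $\psi$.
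\end{proof}

\section{Complementary axioms}\label{sec:ax}

\begin{definition}
An SRS $R$ satisfies
\begin{itemize}
\item \emph{neutrality} (NT) if renaming the individuals in $\succsim$ renames them accordingly in $R_\succsim$;
\item \emph{weak coalitional anonymity} (WCA) if the verdict on $(x,y)$ is unchanged when each coalition $S$ of the ranking is replaced by $\pi(S)$, where $\pi$ is a permutation of $\mathfrak{X}$ with $\pi(S)\cap\{x,y\}=S\cap\{x,y\}$ for all $S$;
\item \emph{transitivity} (TR) if $R_\succsim$ is always transitive.
\end{itemize}
\end{definition}

For finite $X$, the first two are the axioms used in \cite{SAM}. Every SRS defined by a score satisfies all three. The following two axioms from \cite{SAM} are needed only in Corollary \ref{cor:top}.

\begin{definition}
An SRS satisfies \emph{independence of the addition of the worst sets} (IAWS) if strict verdicts are preserved when a new class is appended at the bottom. It satisfies \emph{all indifference all winners} (AIAW) if, on every ranking with one class, the individuals who belong to some coalition are tied and are strictly above the others.
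\end{definition}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n\geq8$.
\begin{enumerate}
\item The 103 members of $\F$ satisfy NT, WCA, TR and ACON. Any two of them differ on some ranking of size at most $4$.
\item Every SRS satisfying NT, WCA, TR and ACON coincides with exactly one member of $\F$ on all rankings of size at most $2^{n-5}$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We study two elementary changes: giving an individual one more coalition, and exchanging one of the individual's coalitions for a better one. Other coalitions can cancel the effect of such a change. We show that a single coalition is always responsible for the cancellation, and that very few patterns of cancellation are possible.

Fix an SRS $R$ satisfying the four axioms, and put
\[
m=2^{n-5}\geq8,\qquad M=4m-1=2^{n-3}-1.
\]

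\paragraph{Words and frames.}
Given a ranking and distinct individuals $x,y$, replace each coalition by a letter: $a$ if it contains $x$ but not $y$, $b$ if it contains $y$ but not $x$, $c$ if it contains both, and $d$ if it contains neither. The result is a \emph{word}, that is, a sequence of nonempty multisets of letters. For instance, \eqref{eq:paradox} has the word $ac\succ b\succ a$. We write $|w|$ for the number of letters of $w$, and $\bar w$ for the word obtained by exchanging $a$ and $b$.

A \emph{frame} is a finite nonempty weakly ordered set $E$, whose elements we call \emph{places}. A \emph{record} is a subset of $E$. A pair of records $(A,B)$ has a word, with $a$ on $A\setminus B$, $b$ on $B\setminus A$, $c$ on $A\cap B$, and $d$ elsewhere.

\begin{lemma}\label{lem:f}
On rankings of size at most $M$, the verdict of $R$ is a function $f$ of the word. This function is defined on all words of size at most $M$, and it has the following properties.
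\begin{itemize}
\item[(F1)] $f(\bar w)=-f(w)$.
\item[(F2)] If the letters of $w$ are split into two nonempty parts whose words have the same value, then $w$ has that value.
\item[(F3)] Write $A\geq_EB$ when the word of $(A,B)$ has nonnegative value. If $|E|\leq M$, then $\geq_E$ is a weak order on the records of $E$.
\end{itemize}
\end{lemma}

\begin{proof}
Two rankings with the same word for $(x,y)$ are related by a permutation of $\mathfrak{X}$ that preserves intersections with $\{x,y\}$. So WCA makes the verdict a function of the word. By NT, this function is the same for all ordered pairs, which also gives (F1).

For distinct $x,y,z$, each subset of $\{x,y,z\}$ is the intersection with $\{x,y,z\}$ of at least $M$ coalitions. Hence any three records in a frame of size at most $M$ can be realized as the sets of coalitions containing $x$, $y$ and $z$ in some ranking. Now (F2) follows from ACON, and (F3) from TR.
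\end{proof}

We write $>_E$ and $\approx_E$ for the strict and symmetric parts of $\geq_E$. If two records have the same number of places in each class, their word equals its conjugate $\bar w$, so they are tied by (F1). By (F3), a comparison therefore depends only on the two \emph{count vectors}. In particular, within a class, $ab$ can be replaced by $cd$.

Properties (F1)--(F3) are preserved when we negate $f$, reverse all words, or exchange $c$ and $d$. The last operation replaces $(A,B)$ by $(E\setminus B,E\setminus A)$. These are the three operations under which $\F$ is closed. From now on we use only (F1)--(F3), so we may apply these symmetries freely.

An \emph{extension} of a word is obtained by adding letters $c$ and $d$, to existing classes or in new classes.

\begin{lemma}\label{lem:ext}
Let $w'$ be an extension of $w$.
\begin{enumerate}
\item If $|w'|\leq M$ and $f(w)=0$, then $f(w')=0$.
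\item If $|w|+|w'|\leq M$, then $f(w')\in\{0,f(w)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The added letters form a word of value $0$ by (F1), so (F2) gives the first claim. For the second, it remains to exclude $f(w')=-f(w)\neq0$. In that case $w'$ and $\bar w$ have the same nonzero value. Merge them by putting each letter of $\bar w$ in the class of the corresponding letter of $w'$. The result has nonzero value by (F2), and value $0$ by (F1), a contradiction.
\end{proof}

Within the size bound, weak inequalities thus pass to extensions, and strict inequalities pass back from extensions.

\paragraph{Blockers.}
An \emph{addition} adds one place to a record. A \emph{promotion} replaces one place by a place of a strictly better class. The word of the pair (new record, old record) is an extension of $u=a$ or of $u=a\succ b$, respectively. Each extra letter has a \emph{type} $c_i$ or $d_i$, where $i$ records its position:
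\[
\begin{array}{l|ccccc}
u&1&2&3&4&5\\\hline
a&\text{above }a&\text{with }a&\text{below }a&&\\
a\succ b&\text{above }a&\text{with }a&\text{between}&\text{with }b&\text{below }b
\end{array}
\]
When $f(u)\neq0$, a type is a \emph{blocker} of $u$ if extending $u$ by one letter of that type gives the value $0$.

We say that a word is a \emph{chain} of other words if these are the words of successive steps leading from its second record to its first. By (F3), a chain of ties is a tie.

\begin{lemma}\label{lem:block}
Let $u\in\{a,\ a\succ b\}$ with $f(u)=1$, and let $w$ be an extension of $u$ with $|w|\leq M-2$. Then $f(w)=0$ if $w$ contains a blocker, and $f(w)=1$ otherwise.
\end{lemma}

\begin{proof}
Lemma \ref{lem:ext} gives $f(w)\in\{0,1\}$, and it gives $f(w)=0$ if $w$ contains a blocker. Suppose that $w$ contains none. We use induction on the number of extra letters. If there is at most one, the claim holds by definition.

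Otherwise, choose an extra letter $t$. Let $w^+$ be $w$ with each letter of $u$ duplicated in its own class. This word splits into $w$ without $t$, and $u$ with $t$. Both have value $1$ by induction, so $f(w^+)=1$. On the other hand, performing the two copies of $u$ one after the other shows that $w^+$ is a chain of two extensions of $w$. If $f(w)=0$, both would be ties, and we would have $f(w^+)=0$. Hence $f(w)=1$.
\end{proof}

Inspection of Table \ref{tab} shows that an addition or a promotion never lowers a top score. It leaves the score unchanged exactly when its word contains one of the types in the last column. For example, a change whose letter $a$ lies in class $i$ improves the best class score exactly when the old record has no place in classes $1,\dots,i$. This means that neither $c_1$ nor $c_2$ occurs. For additions, the corresponding types for presence are $c_1,c_2,c_3$.

We call a pair of records \emph{balanced} if they have the same cardinality.

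\begin{lemma}\label{lem:join}
Let $\varphi$ be plurality, sign plurality, best class or counted best class, and let $|E|\leq M-2$.
\begin{enumerate}
\item If $f(a)=1$ and the blockers of $a$ are those listed for $\varphi$, then $\geq_E$ agrees with $\varphi$. The same holds for presence, with blockers $c_1,c_2,c_3$.
\item If $f(a\succ b)=1$ and the blockers of $a\succ b$ are those listed for $\varphi$, then $\geq_E$ agrees with $\varphi$ on balanced pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:block}, $\geq_E$ agrees with $\varphi$ on additions in case 1, and on promotions in case 2. Since these steps never lower $\varphi$, agreement extends to any sequence of them.

Take count vectors $p,q$ with $\varphi(p)\geq\varphi(q)$. It suffices to find a count vector $r$ with $\varphi(r)=\varphi(p)$ that can be reached from both $p$ and $q$ by such steps. Then $r\approx_Ep$, and $r$ compares with $q$ as $\varphi$ prescribes.

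In case 1, take $r_k=\max(p_k,q_k)$. In case 2, where $p$ and $q$ have equal totals, define $r$ by
\[
\sum_{j\leq k}r_j=\max\Big(\sum_{j\leq k}p_j,\ \sum_{j\leq k}q_j\Big)\quad\text{for all }k.
\]
Each $r_k$ lies between $p_k$ and $q_k$, so $r$ is a count vector, and it has the same total. In both cases $r_1=\max(p_1,q_1)$ and $\kappa(r)=\min(\kappa(p),\kappa(q))$, and the first nonzero entry of $r$ is the larger of the corresponding entries of $p$ and $q$. Hence $\varphi(r)=\varphi(p)$.

Reachability is clear in case 1. In case 2, suppose that $q\neq r$. Let $i$ be the first index with $q_i\neq r_i$, so that $q_i<r_i$. Let $j>i$ be the first index with $q_j>r_j$. Promoting one place from class $j$ to class $i$ brings $q$ closer to $r$ and keeps its partial sums at most those of $r$. Repeating this leads to $r$. The same applies to $p$.
\end{proof}

\begin{lemma}\label{lem:add}
If $f(a)=1$ and $a$ has a blocker, then $f$ agrees with a member of $\F$ on all words of size at most $m$.
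\end{lemma}

\begin{proof}
Let $K$ be the set of blockers of $a$. The following four facts also hold with $c$ and $d$ exchanged.

(i) \emph{$c_2$ and $d_2$ are not both in $K$.} The word $aa$ has value $1$ by (F2), and it is a chain of $ad$ and $ac$.

(ii) \emph{$c_1$ and $d_3$ are not both in $K$.} The word $a\succ a$ has value $1$, and it is a chain of $a\succ d$ and $c\succ a$.

(iii) \emph{If $c_1,c_3\in K$, then $c_2\in K$.} Otherwise $ac$ has value $1$, and so does $ac\succ ac$. But this word is a chain of two additions, one containing $c_1$ and the other $c_3$.

(iv) \emph{If $c_2\in K$, then $c_1\in K$ or $c_3\in K$.} Otherwise $c\succ a$ and $a\succ c$ have value $1$, and so does their top-aligned sum $ac\succ ac$. But this word is a chain of two additions that both contain $c_2$.

Suppose that $K$ has types in both positions $1$ and $3$. By (ii), all its types in these positions have the same letter, say $c$. By (iii) and (i), $K=\{c_1,c_2,c_3\}$.

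Otherwise, after reversal if necessary, $K$ has no type in position $3$. By (i) and (iv), after exchanging $c$ and $d$ if necessary, we have $c_1\in K$ and $d_2\notin K$. So $K$ is one of
\begin{equation}\label{eq:four}
\{c_1\},\quad\{c_1,d_1\},\quad\{c_1,c_2\},\quad\{c_1,d_1,c_2\}.
\end{equation}
In every case Lemma \ref{lem:join}(1) applies.
\end{proof}

Let $\Psi$ consist of the constant score and the 32 scores $\pm\varphi$ with $\varphi$ an end score. This set is closed under the three symmetries.

\begin{lemma}\label{lem:bal}
There is $\psi\in\Psi$ that agrees with $f$ on all balanced pairs in frames of size at most $m+4$.
\end{lemma}

\begin{proof}
If $f(a\succ b)=0$, all promotions are ties by Lemma \ref{lem:ext}. Count vectors with the same total are connected by promotions and their inverses, so we can take $\psi=0$.

Otherwise, after negation if necessary, $f(a\succ b)=1$. Let $K$ be the set of blockers of $a\succ b$. Let $\sigma$ be the symmetry that combines reversal with negation. It preserves $f(a\succ b)$ and exchanges position $i$ with position $6-i$. The following facts also hold after applying $\sigma$ or exchanging $c$ and $d$.

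(i) \emph{$K$ has no type in position $3$.} The word $a\succ ab\succ b$ is a sum of two copies of $a\succ b$, so it has value $1$. It has the same count vectors as $a\succ cd\succ b$.

(ii) \emph{If $c_2\in K$, then $c_1\in K$.} Otherwise $c\succ a\succ b$ has value $1$, and so does its top-aligned sum with $a\succ b$, namely $ac\succ ab\succ b$. This has the same count vectors as $ac\succ cd\succ b$, which contains $c_2$.

(iii) \emph{$c_2$ and $d_2$ are not both in $K$.} The word $aa\succ bb$ has value $1$, and it is a chain of $ad\succ bc$ and $ac\succ bd$.

(iv) \emph{$K$ does not have types in both positions $1$ and $5$.} The word $a\succ b\succ a\succ b$ has value $1$, and it is a chain of $a\succ b\succ d\succ c$ and $c\succ d\succ a\succ b$.

If $K\neq\emptyset$, then by (i), (ii) and (iv) we can apply $\sigma$ if necessary so that $K$ uses only positions $1$ and $2$. By (ii) and (iii), $K$ is then one of the sets \eqref{eq:four}, up to exchanging $c$ and $d$. Lemma \ref{lem:join}(2) applies.

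Suppose now that $K=\emptyset$. By Lemma \ref{lem:block}, promotions are strict improvements in all frames of size at most $M-2$. The symmetry $\sigma$ changes the sign of $f(a\succ b\succ b\succ a)$, so we may assume that
\begin{equation}\label{eq:abba}
f(a\succ b\succ b\succ a)\geq0.
\end{equation}
We show that lex-cel can serve as $\psi$.

Let $(A,B)$ be a balanced pair in a frame $E$ with $|E|\leq m+4$. Suppose that their counts first differ in class $i$, in favor of $A$. Since only counts matter, we may assume that no class contains both an $a$ and a $b$. Then $B\setminus A$ lies strictly below class $i$. Match the places of $A\setminus B$ with those of $B\setminus A$. Let $(\alpha_0,\beta_0)$ be a matched pair with $\alpha_0\in A\setminus B$ in class $i$. Let $(\alpha_j,\beta_j)$, for $1\leq j\leq t$, be the matched pairs in which $\beta_j$ is above $\alpha_j$. Note that $t+1\leq|E|/2$.

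Enlarge $E$ by inserting singleton classes $z_1\succ\cdots\succ z_{t+1}$ immediately below class $i$. Transform $B$ into $A$ as follows.
\begin{enumerate}
\item Promote $\beta_0$ to $z_{t+1}$.
\item For $j=t,\dots,1$, replace $\{z_{j+1},\beta_j\}$ by $\{z_j,\alpha_j\}$.
\item Promote $z_1$ to $\alpha_0$, and carry out the promotions given by the remaining matched pairs.
\end{enumerate}
The promotions are strict improvements. Each step of the second kind is an extension of the word in \eqref{eq:abba}, because $z_j\succ z_{j+1}\succ\beta_j\succ\alpha_j$. It is therefore a weak improvement by Lemma \ref{lem:ext}. So $A$ beats $B$ in the enlarged frame, and $A>_EB$ by Lemma \ref{lem:ext}.

The enlarged frame has at most $\frac32(m+4)$ places. All size requirements hold, since $\frac52(m+4)\leq4m-1$ for $m\geq8$.
\end{proof}

\begin{lemma}\label{lem:total}
Suppose that $f(a)=1$ and that $a$ has no blocker. On all words of size at most $m$, the function $f$ then agrees with lex-cel, with reversed lex-cel, or with $(T,\psi)$ for some $\psi\in\Psi$.
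\end{lemma}

\begin{proof}
By Lemma \ref{lem:block}, additions are strict improvements in frames of size at most $M-2$. Let $\psi$ be given by Lemma \ref{lem:bal}, and let $|E|\leq m$. To obtain $(T,\psi)$, it suffices to prove that $|A|>|B|$ implies $A>_EB$.

\emph{Case 1: $\psi$ is not lex-cel, reversed lex-cel, or the negative of either.} Suppose that $|A|>|B|$, and take $A'\subset A$ with $|A'|=|B|$. Add a new top class and a new bottom class, each with two places. Put one fixed place from each new class into all three records $A,A',B$. By Table \ref{tab}, $\psi$ takes the same value on the enlarged records. So, in the enlarged frame, $A'$ is tied with $B$, while $A$ beats $A'$ by additions. Lemma \ref{lem:ext} gives $A>_EB$.

In the remaining cases $f(a\succ b)\neq0$. Reversal preserves the hypotheses and the conclusion of the lemma, so we may assume that $f(a\succ b)=1$. Then $\psi$ is lex-cel or dual lex-cel, and promotions are at least weak improvements.

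\emph{Case 2: $f(a\succ b\succ b)\geq0$.} We show that $f$ agrees with lex-cel. Let the counts of $A$ and $B$ first differ in class $i$, in favor of $A$. Assume again that no class contains both an $a$ and a $b$. Choose $\alpha\in A\setminus B$ in class $i$, and write $B\setminus A=\{\beta_1,\dots,\beta_t\}$. These $t\leq m-1$ places lie strictly below class $i$.

Insert singleton classes $z_1\succ\cdots\succ z_{t+1}$ immediately below class $i$. Starting from $B$, add $z_{t+1}$. For $j=t,\dots,1$, replace $\{z_{j+1},\beta_j\}$ by $\{z_j\}$; this step is an extension of $a\succ b\succ b$. Finally, promote $z_1$ to $\alpha$ and add the remaining places of $A$. All steps are weak improvements, and the first is strict. The enlarged frame has at most $2m$ places and $3m\leq M$, so Lemma \ref{lem:ext} gives $A>_EB$.

\emph{Case 3: $f(a\succ b\succ b)<0$.} Then $f(b\succ a\succ a)=1$. Suppose that $|A|>|B|$. Choose $\alpha\in A$ and $A'\subseteq A\setminus\{\alpha\}$ with $|A'|=|B|$. Form a frame $E'$ by adding a singleton class $z_1$ at the top and singleton classes $z_2\succ z_3$ at the bottom. Then
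\[
A\cup\{z_2\}\ \geq_{E'}\ A'\cup\{\alpha,z_2\}\ \geq_{E'}\ A'\cup\{z_2,z_3\}\ \geq_{E'}\ A'\cup\{z_1\}\ >_{E'}\ B\cup\{z_2\}.
\]
The first comparison comes from additions, the second from a promotion, and the third from an extension of $b\succ a\succ a$. The last pair is balanced. Its first difference is $z_1$, which belongs to the left record, and its last difference is $z_2$, which belongs to the right record. Both lex-cel and dual lex-cel therefore prefer the left record. The word of the two extreme records is an extension of the word of $(A,B)$, so $A>_EB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The members of $\F$ satisfy the axioms by Proposition \ref{prop:acon} and Section \ref{sec:ax}.

We show that they differ on words of at most four letters. The value at $a$ singles out the constant solution. It divides the other 102 into two groups of 51, exchanged by negation. Consider the group with value $1$. Presence, omnipresence and the 14 end scores other than lex-cel and its reversal have 16 different nonempty sets of blockers of $a$. The remaining 35 have no blocker of $a$. They are lex-cel, reversed lex-cel, and the 33 scores $(T,\psi)$ with $\psi\in\Psi$, where $(T,0)=T$.

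The first two differ from each other at $a\succ b$. They differ from every $(T,\psi)$ at $a\succ bb$ and at $bb\succ a$, respectively. The value at $a\succ b$ singles out $\psi=0$ and divides the other members of $\Psi$ into two groups of 16, exchanged by negation. In the group with value $1$, fourteen have different nonempty sets of blockers of $a\succ b$. The last two, lex-cel and dual lex-cel, have none, and they differ at $a\succ b\succ b\succ a$. This proves part 1 and the uniqueness in part 2.

For existence, let $f$ be given by Lemma \ref{lem:f}. If $f(a)=0$, all additions are ties. Every record is then tied with the empty record, and $f$ agrees with the constant solution. Otherwise, after negation if necessary, $f(a)=1$, and Lemma \ref{lem:add} or Lemma \ref{lem:total} applies.
\end{proof}

\subsection{The size restriction}

\begin{proposition}\label{prop:size}
For $n\geq8$, there is an SRS outside $\F$ that satisfies NT, WCA, TR and ACON. Hence $2^{n-5}$ cannot be replaced by $2^n-1$ in Theorem \ref{thm:main}, and the bound is optimal up to a factor of $32$.
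\end{proposition}

\begin{proof}
For $S\in\mathfrak{X}$, let $\succsim^S$ be the ranking $\mathfrak{X}\setminus\{S\}\succ\{S\}$. On this ranking, lex-cel puts the members of $S$ in one indifference class, below the class of nonmembers. Let $R$ reverse this outcome on every $\succsim^S$, and let it agree with lex-cel on all other rankings. Then $R$ satisfies NT, WCA and TR. It is not in $\F$, by Theorem \ref{thm:main}(1).

A ranking $\succsim^S$ contains all coalitions, so it is never a summand. To prove ACON, it therefore suffices to consider $\succsim^S$ as a sum of $\succsim_1$ and $\succsim_2$, with $x\in S$ and $y\notin S$. Lex-cel satisfies ACON and prefers $y$ on $\succsim^S$. So a common verdict on the two summands would have to favor $y$.

Let $\delta_i$ be the number of coalitions in $\mathcal{D}(\succsim_i)\setminus\{S\}$ containing $y$, minus the number containing $x$. Lex-cel favors $y$ on $\succsim_i$ only if $\delta_i\geq1$. But $\delta_1+\delta_2=1$. So there is no common verdict, and ACON holds.
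\end{proof}

Such exceptions exploit the exhaustion of the available coalitions. They vanish when the population can grow.

\begin{corollary}\label{cor:exact}
\begin{enumerate}
\item Let $|X|\geq3$, and let $Y$ consist of $X$ and five more individuals. An SRS $R$ on $X$ belongs to $\F$ if and only if some SRS $R'$ on $Y$ satisfies NT, WCA, TR and ACON and has $R'_\succsim|_X=R_\succsim$ for all rankings of coalitions of $X$.
\item Let $X$ be countably infinite, with coalitions and rankings required to be finite. Then the SRSs satisfying NT, WCA, TR and ACON are exactly the 103 members of $\F$.
\end{enumerate}
\end{corollary}

\begin{proof}
In part 1, a member of $\F$ extends to $Y$ by the same score. Conversely, every ranking of coalitions of $X$ has size less than $2^{|X|}=2^{|Y|-5}$, so Theorem \ref{thm:main} applies to $R'$.

In part 2, Lemma \ref{lem:f} holds for every $M$. The proof of Theorem \ref{thm:main} thus gives, for every $m\geq8$, a member of $\F$ that agrees with the given SRS up to size $m$. This member does not depend on $m$, because it is determined by the words of size at most $4$.
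\end{proof}

\subsection{Relations with the other axioms}

Let $\F_0\subseteq\F$ consist of the 15 scores $0$, $\pm T$, $\pm\lambda$ and $(\pm T,\pm\lambda)$, where $\lambda$ is lex-cel or reversed lex-cel.

\begin{proposition}\label{prop:venn}
Let $n\geq8$. The members of $\F_0$ satisfy CON. The other 88 members of $\F$ violate CCON. Among these 88, exactly six satisfy TCON, namely $\pm x_1$ and $(\pm T,\pm x_1)$. Exactly six satisfy BCON, namely $\pm x_l$ and $(\pm T,\pm x_l)$. All violations occur on rankings of size at most $5$.
\end{proposition}

\begin{proof}
The scores in $\F_0$ add under every sum, once zeros are inserted as in Proposition \ref{prop:acon}. Hence they satisfy CON. In the same way, the six listed scores involving $x_1$ add under top-aligned sums.

Take a member of $\F\setminus\F_0$. Put $u=a\succ b$ if it has the form $(\pm T,\pm\varphi)$, and $u=a$ otherwise. Then $u$ has a nonzero value, and it has a blocker in its first or last position. Concatenating $u$ with that letter violates (PI), so CCON fails.

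Suppose that $u$ has a blocker with letter $t$ in a position other than $1$. The top-aligned sum of $u$ and $t\succ t\succ t$ contains this blocker, because $a\succ b$ has no blocker in position $3$. So TCON fails. If the only blocker is $c_1$, then $d\succ u$ has nonzero value, while its top-aligned sum with $c$ is a tie. So TCON fails again, and likewise if the only blocker is $d_1$. The remaining set of blockers is $\{c_1,d_1\}$, which gives the six listed scores. The claim about BCON follows by reversal.
\end{proof}

In particular, for $n\geq8$, an SRS satisfying CCON and the four axioms of Theorem \ref{thm:main} agrees with a fully consistent SRS on all rankings of size at most $2^{n-5}$.

\begin{corollary}\label{cor:top}
Let $n\geq8$. Let $R$ satisfy NT, WCA, TR, ACON and IAWS, and let it prefer $x$ to $y\neq x$ when the only ranked coalition is $\{x\}$. Then $R$ coincides with one of the eight top scores on all rankings of size at most $2^{n-5}$. If $R$ also satisfies AIAW, this score is sign plurality or best class. Conversely, all eight satisfy the first set of conditions, and these two satisfy AIAW.
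\end{corollary}

\begin{proof}
We have $f(a)=1$, and hence $f(a\succ bb)=1$ by IAWS. At this word the bottom scores and all scores $(T,\psi)$ have value $-1$, while presence and omnipresence have value $0$. Only the top scores remain. AIAW makes $c_2$ a blocker of $a$, which leaves sign plurality and best class by Table \ref{tab}. The converse is immediate from the formulas in that table.
\end{proof}

For comparison, NT, CCON, AIAW and IAWS characterize sign lex-cel \cite[Theorem 1]{SAM}, which is not in $\F$ because of \eqref{eq:paradox}.

\subsection{Independence of the axioms}

\begin{proposition}\label{prop:indep}
Let $n\geq8$. Theorem \ref{thm:main}(2) fails if any one of NT, WCA, TR, (II) and (PP) is omitted, where the last two are the two halves of ACON.
\end{proposition}

The proof is given in the Appendix.

\section{Concluding remarks}\label{sec:end}

Lex-cel, plurality and IIS have been characterized by different sets of axioms. Agreement consistency places them in one finite family. Within it, the solutions that reward appearance and satisfy IAWS are exactly the eight of Table \ref{tab}, and these differ only in which coalitions can block an improvement. Under NT, WCA and TR, and within the size bound of Theorem \ref{thm:main}, every method outside the family must sometimes change a verdict on which two sources agree.

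Two questions remain open. The first is to describe the exceptional behavior that is possible on rankings of more than $2^{n-5}$ coalitions. The second is to classify the agreement consistent solutions that are not transitive. The Appendix shows that these include supermajority rules.

\appendix
\section{Independence of the axioms}

\begin{proof}[Proof of Proposition \ref{prop:indep}]
Each SRS below satisfies four of the five conditions and violates the fifth on rankings of size at most $4$. It therefore differs from every member of $\F$ on such rankings.

\textbf{NT.} Assign the same linear order of $X$ to every coalitional ranking.

\textbf{WCA.} Rank each $x$ by the sum of $1/|S|$ over the ranked coalitions $S$ containing $x$. This quantity adds under every sum, so ACON holds. The one-class rankings $\{\{x\},\{y,z\}\}$ and $\{\{x,z\},\{y\}\}$ have the same word for $(x,y)$ but opposite verdicts.

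\textbf{TR.} Let $xP_\succsim y$ if the word of $(x,y)$ has more than twice as many letters $a$ as letters $b$. Let $xI_\succsim y$ if neither individual is preferred. Each verdict is described by homogeneous linear inequalities in these two numbers, so ACON holds. On the one-class ranking $\{\{x,z\},\{x\},\{y\}\}$, we have $xI_\succsim y$, $yI_\succsim z$ and $xP_\succsim z$.

\textbf{(II).} Tie all individuals on rankings of size $1$, and use lex-cel otherwise. Strict verdicts arise only from lex-cel, so (PP) holds. The concatenation $\{\{x\}\}\succ\{\{y\}\}$ violates (II).

\textbf{(PP).} Take sign lex-cel, whose score is $(\sign x_1,\dots,\sign x_l)$. If $x$ and $y$ appear in the same classes of each summand, they appear in the same classes of the sum. So (II) holds. The ranking \eqref{eq:paradox} violates (PP).
\end{proof}

\end{document}
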